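# Estimation of Short-term and Long-term Hazard Ratios When the Transition Between Them Is Unspecified

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the model of Yang and Prentice (2005), and in its regression form due to Diao, Zeng and Yang (2013), covariate effects pass from their short-term to their long-term values at the pace of the baseline distribution function. The reported long-term hazard ratio is an extrapolation along this clock. We ask what can be learned when the clock is an unknown function. A binary covariate then no longer identifies the long-term ratio, but three covariate values do, and pairs of nearly simultaneous failures eliminate both the clock and the baseline hazard.

We assume bounded covariates, a baseline hazard bounded above and below, and conditionally independent censoring on a finite study period. For nonproportional hazards, a nonconstant monotone clock and possibly time-dependent covariates satisfying a support condition, we construct a root-$n$ asymptotically normal estimator. It is efficient when the clock is strictly increasing. For a scalar time-invariant covariate with $k\ge3$ values, and clocks that start at zero and advance by a fixed amount, we find exact minimax rates. If the two log-hazard ratios differ by at least $\rho$, the rate over monotone clocks is $\min(n^{-1/4},n^{-1/2}/\rho)$. For fixed $\rho>0$, the rate over a sufficiently large ball of clocks of bounded $q$-variation is $\max(n^{-1/2},n^{-2d/(q+2d)})$, where $d$ is the largest even integer less than $k$.

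## 1. Introduction

The Cox (1972) model describes each covariate by a single hazard ratio, which is inadequate when effects emerge late, fade or reverse. Yang and Prentice (2005) introduced a two-sample model with separate short-term and long-term ratios. Diao, Zeng and Yang (2013) developed efficient estimation for its regression version,

$$
\lambda(t|X)=\lambda(t)H\{X(t),F(t);\theta\},\qquad H(x,u;\theta)=\frac1{(1-u)e^{-\beta^Tx}+ue^{-\gamma^Tx}}.\tag{1}
$$

Here $\theta=(\beta,\gamma)$, $\lambda$ is the baseline hazard, and $F$ is the baseline distribution function. The relative risk is $e^{\beta^Tx}$ when $F=0$ and $e^{\gamma^Tx}$ when $F=1$.

Model (1) makes two assumptions: the relative risk is a weighted harmonic mean of its two limits, and the weight is $F(t)$. Follow-up ends while $F<1$, so the second assumption determines how far the observed trend is extended to reach $\gamma$. For example, Diao et al. found a significant long-term effect of a genetic marker on the age at onset of alcoholism. There is no evident reason for a gene to take effect at exactly the pace at which a reference group develops the disease.

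The extensions known to us retain the weight $F$; see Yang and Prentice (2015) and Demarqui and Mayrink (2021). Yang and Zhao (2012) gave tests of the two-sample model, and Flandre and O'Quigley (2020) noted that it depends on the choice of reference group. Reduced-rank Cox models (Perperoglou, le Cessie and van Houwelingen, 2006) allow a flexible time course. However, a coefficient of the form $(1-w(t))\beta+w(t)\gamma$ with $w$ unknown does not identify $\gamma$.

We show that the second assumption can be dropped, and we determine the cost of dropping it. The cost is a constant factor in variance in regular cases, and a loss of rate near proportional hazards. How irregular the weight may be depends on the number of values the covariate takes. A fourth value does not improve the minimax rate, but a fifth does.

Two of our tools have close precedents. The three-subject identity in Section 2 is of the determinant type used for binary panel data by Johnson (2004) and Davezies, D'Haultfœuille and Mugnier (2023), an instance of functional differencing (Bonhomme, 2012). In that setting several observations share exactly the same nuisance value, whereas our failures share it only approximately. Close pairs and moment-matching priors were used for variance estimation by Wang et al. (2008) and Shen et al. (2020). For $k=3$, our rate is that of Shen et al. with smoothness $1/q$. The faster rates for $k\ge5$ come from a higher-order identity for harmonic means.

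Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 works out the case of three genotypes, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Models and Inference

Scale the study period to $[0,1]$. For each of $n$ independent and identically distributed subjects, we observe $Y=\min(T,C)$, $\Delta=I(T\le C)$ and an external $p$-dimensional covariate $X(t)$, whose path is denoted by $\overline X$. Let $R(t)=I(Y\ge t)$ and $N(t)=\Delta I(Y\le t)$. We assume that

$$
\lambda(t|\overline X)=\lambda(t)H\{X(t),w(t);\theta\},\tag{2}
$$

where $\lambda$ and the *clock* $w:[0,1]\to[0,1]$ are unknown measurable functions. Write $\delta=\gamma-\beta$, and mark true values by the subscript 0. Model (2) contains (1) under every centering of the covariates, since a shift of $x$ changes only $\lambda$ and $w$.

Define

$$
D(x,x';\theta)=e^{-\beta^Tx-\gamma^Tx'}-e^{-\beta^Tx'-\gamma^Tx},\qquad \zeta(x)=(e^{-\gamma^Tx}-e^{-\beta^Tx})H(x,u;\theta).
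$$

Because $e^{-\beta^Tx}H=1-u\zeta$ and $e^{-\gamma^Tx}H=1+(1-u)\zeta$, we have

$$
D(x,x';\theta)H(x,u;\theta)H(x',u;\theta)=\zeta(x')-\zeta(x).\tag{3}
$$

The right side sums to zero around a triangle. Any three subjects at risk at the same time therefore have hazards satisfying

$$
D_{01}\lambda_{(0)}\lambda_{(1)}+D_{12}\lambda_{(1)}\lambda_{(2)}+D_{20}\lambda_{(2)}\lambda_{(0)}=0,
$$

and the coefficients $D_{ij}=D(x_i,x_j;\theta)$ involve neither $\lambda$ nor $w$.

Products of two hazards can be estimated from pairs of nearby failures. Let $1/h$ be an integer, $t_l=lh$, $I_l=[t_l,t_l+h)$ and $N(I_l)=\Delta I(Y\in I_l)$. For an even $d\ge2$ and kernels $\varphi_l$, let $U_n(\theta,s)$ be the average, over ordered sets of $d+1$ distinct subjects, of

$$
\psi=\frac1h\sum_{l:t_l<s}\varphi_l\{X_0(t_l),\ldots,X_d(t_l);\theta\}\,N_0(I_l)N_1(I_l)\prod_{j=2}^dR_j(t_l).\tag{4}
$$

**An efficient estimator.** At each $t$, evaluate $H$, $\zeta$ and $Z=\partial\log H/\partial\theta$ at $\{w_0(t),\theta_0\}$. Let $Z^*$ be the residual from the population least-squares regression of $Z$ on $(1,\zeta)$ with weight $R(t)H$. Put $v(t)=E(R)E(R\zeta^2)-\{E(R\zeta)\}^2$ and, componentwise in $Z^*$,

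$$
\Omega(x_0,x_1,x_2,t)=\frac{\det\big[\,H(x_j)Z^*(x_j),\ \zeta(x_j),\ 1\,\big]_{j=0,1,2}}{2\lambda_0(t)v(t)}.\tag{5}
$$

Set aside $n_1=\lceil\sqrt n\rceil$ subjects. Maximize their likelihood over $\theta$ and step functions $\lambda,w$ on $\lceil\log n_1\rceil$ equal intervals, with $w$ nondecreasing and subject to the bounds in (C2) below. Denote the maximizer by $(\widetilde\theta,\widetilde\lambda,\widetilde w)$. Substituting it and averages over these subjects into (5) gives $\widetilde\Omega$.

On the remaining subjects, form $U_n$ with $d=2$, $1/h=\lceil n^{3/4}\rceil$ and

$$
\varphi_l=D(x_0,x_1;\theta)\,h^{-1}\int_{I_l}\widetilde\Omega(x_0,x_1,x_2,t)\,dt.
$$

Let $\widehat\theta_n$ be the root of $U_n(\theta,1)=0$ nearest to $\widetilde\theta$, or $\widetilde\theta$ itself if this is undefined.

**Rate-optimal estimators.** For a scalar time-invariant covariate, let $y(x)=(e^{-\delta x}-1)/\delta$, with $y(x)=-x$ at $\delta=0$. Put $y_j=y(x_j)$, $V=\prod_{i<j}(y_i-y_j)$ and $\omega_i=\prod_{j\ne i}(y_i-y_j)$. We use the kernel

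$$
\varphi=\frac{V^2(y_0-y_1)^d}{\omega_0\omega_1}\,e^{-\beta(x_0+x_1)},\tag{6}
$$

which is smooth in $\theta$ because each $\omega_i$ divides $V$. Let $\|\cdot\|$ denote the $L_2[0,1]$ norm in $s$.

With $d=2$ and $h=1/n$, minimize

$$
\|U_n(\theta,\cdot)\|+n^{-1/2}\log(n^{-1/2}+\delta^2)\tag{7}
$$

over the parameter set, and let $\bar m$ be the mean of the two coordinates of the minimizer. To order the coordinates, define

$$
G_n(b)=\frac1{n(n-1)}\sum_{i\ne j}(X_i-X_j)e^{-bX_i}\Delta_iI(Y_i\le n^{-1/8})R_j(Y_i).
$$

Assign the larger coordinate to $\gamma$ if $G_n(\bar m)<0$, and to $\beta$ otherwise. This gives an estimator $\bar\theta_n$.

For rougher clocks, $\check\theta_n$ minimizes $\|U_n(\theta,\cdot)\|$ over the parameters within $1/\log n$ of $\bar\theta_n$, with $d$ and $h$ as in Theorem 3.

## 3. Asymptotic Properties

We use the following conditions.

(C1) The covariate paths are right-continuous, with supremum norm and total variation bounded by a constant. Given $\overline X$, the times $T$ and $C$ are independent, and $P(C\ge1|\overline X)$ is bounded away from zero.

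(C2) $\theta_0$ lies in a known cube $\mathcal B=[-b_0,b_0]^{2p}$, and $1/L\le\lambda_0\le L$ for a known $L$.

(C3) $w_0$ is nondecreasing and not almost everywhere constant.

(C4) The eigenvalues of $\mathrm{Cov}\{X(t)\}$ are bounded away from zero. For every $t$, the support of $X(t)$ contains a fixed finite set $\mathcal X$. This set lies in no hyperplane and includes three collinear points with distinct values of $\delta_0^Tx$.

For a scalar time-invariant covariate, (C4) says that $X$ takes at least three values and $\beta_0\ne\gamma_0$.

**Lemma 1.** Under (C1)–(C4), $\theta_0$ is identifiable in model (2) with nondecreasing clocks, and so are $\lambda_0$ and $w_0$ up to null sets. If instead $X\in\{0,1\}$ and $\delta_0\ne0$, then every $(\beta_0,\beta_0+a\delta_0)$ with $a>1$ generates the same distribution with a multiple of $w_0$ as its clock.

Let $M(t)=N(t)-\int_0^tRH\lambda_0\,ds$ and $\mathcal I=\int_0^1E(RHZ^*Z^{*T})\lambda_0\,dt$.

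**Theorem 1.** Suppose that (C1)–(C4) hold and $\theta_0$ is interior to $\mathcal B$. Then $\mathcal I$ is nonsingular and

$$
\sqrt n(\widehat\theta_n-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_{i=1}^n\int_0^1Z_i^*\,dM_i+o_P(1)\ \to_d\ N(0,\mathcal I^{-1}).
$$

The matrix $-\partial U_n(\widehat\theta_n,1)/\partial\theta$ is consistent for $\mathcal I$. If $w_0$ is strictly increasing, $\widehat\theta_n$ is semiparametrically efficient in model (2) with unspecified $\lambda$ and nondecreasing $w$.

*Remark 1.* Neither $\lambda_0$ nor $w_0$ need be continuous, and $w_0$ need not approach one. Thus $\gamma_0$ is estimable at the parametric rate even when follow-up ends at an unknown, early stage of the transition.

For the remaining results, $X$ is scalar and time-invariant. Fix a distribution of $(X,C)$ that satisfies (C1) and under which the support of $X$ has $k$ points, $3\le k\le\infty$. For $q\ge1$ and $0\le\rho\le b_0/2$, let $\mathcal P(q,\rho)$ consist of the distributions in (2) satisfying (C2), $|\delta|\ge\rho$ and

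$$
w(t)\le Lt,\qquad\int_0^1w\,dt\ge\frac1L,\qquad\sup_{s_0<s_1<\cdots}\sum_j|w(s_{j+1})-w(s_j)|^q\le L^q.\tag{8}
$$

The last inequality holds for monotone clocks and for Hölder clocks with exponent $1/q$ and constant $L$. It is omitted when $q=\infty$.

We call $r_n$ the *minimax rate* for $\gamma$ if two statements hold. Some estimator has error $O_P(r_n)$ uniformly over the class. For some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $c$ at some member of the class.

**Theorem 2.** Let $1\le q\le4$ and $L\ge6$. Uniformly over $\mathcal P(q,0)$,

$$
|\bar\theta_n-\theta_0|=O_P\{\min(n^{-1/4},\,n^{-1/2}/|\delta_0|)\}.
$$

For any sequence $\rho_n\in[0,b_0/2]$, the minimax rate for $\gamma$ over $\mathcal P(q,\rho_n)$ is $\min(n^{-1/4},n^{-1/2}/\rho_n)$. The lower bound holds even if $\beta=0$ and $\lambda=1$ are known and $w$ is a constant multiple of $F$.

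*Remark 2.* In model (1), the rate is $n^{-1/2}$ also at $\beta=\gamma$. By Theorem 2, this precision is due to the assumed clock, and one unknown scale factor removes it. The estimator $\bar\theta_n$ uses no knowledge of $q$, $L$ or $\rho_n$.

**Theorem 3.** Fix $0<\rho\le b_0/2$, and let $L$ be sufficiently large, depending on $\rho$ and the support of $X$.

(a) Let $k$ and $q$ be finite, and let $d$ be the largest even integer less than $k$. The minimax rate for $\gamma$ over $\mathcal P(q,\rho)$ is

$$
r_n=\max\big(n^{-1/2},\,n^{-2d/(q+2d)}\big).
$$

The estimator $\check\theta_n$ with $h\asymp\min(n^{-1},n^{-2q/(q+2d)})$ attains it in both coordinates.

(b) If $k=\infty$ and $q<\infty$, the minimax rate is $n^{-1/2}$. It is attained by $\check\theta_n$ with $h=1/n$ and any even $d\ge q/2$.

(c) If $q=\infty$, no estimator of $\gamma$ is uniformly consistent, whatever the value of $k$.

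*Remark 3.* Root-$n$ estimation is possible exactly when $q\le4$ for three or four covariate values, when $q\le8$ for five or six, and so on. The upper bound rests on the fact that two failures at clock readings $u$ and $v$ contribute a bias proportional to $(u-v)^d$. For even $k$, there is a clock reading at which the last covariate value does not help, and the least favorable clocks stay near it.

## 4. An Example with Three Genotypes

Let $X\in\{0,1,2\}$ count the copies of an allele. The three-subject identity becomes

$$
\frac{\lambda(t|1)}{\lambda(t|2)}+e^{-\beta-\gamma}\,\frac{\lambda(t|1)}{\lambda(t|0)}=e^{-\beta}+e^{-\gamma}.
$$

The two observable hazard ratios move along a straight line, and the clock only sets their position on it. Any segment of the line determines the sum and the product of $e^{-\beta}$ and $e^{-\gamma}$.

The loss of efficiency has a simple form for weak effects. Suppose that $w_0=F$ and that censoring is independent of $X$. Expanding in $\delta$ gives

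$$
Z=-\frac\zeta\delta\binom{1-F}{F}+\frac{\delta x^2}2\binom{1-F}{-F}+O(\delta^2).
$$

The first term is removed by the regression that defines $Z^*$. Let $\sigma^2$ be the residual variance of $X^2$ regressed on $(1,X)$, and let $\mu(t)=EN(t)$ at $\theta=0$. As $\theta\to0$ with $\delta\ne0$,

$$
\mathcal I=\frac{\delta^2\sigma^2}4\left\{\int\binom{1-F}{-F}^{\otimes2}d\mu+o(1)\right\}.
$$

The efficient information in model (1) at $\theta=0$ is $\mathrm{Var}(X)\int\binom{1-F}{F}^{\otimes2}d\mu$. Relative to it, the variance bound for either coefficient is multiplied asymptotically by $4\mathrm{Var}(X)/(\delta^2\sigma^2)$.

Under Hardy–Weinberg equilibrium with allele frequency $f$, we have $\mathrm{Var}(X)=2f(1-f)$ and $\sigma^2=4f^2(1-f)^2$. The factor is then

$$
\frac2{\delta^2f(1-f)}\ge\frac8{\delta^2}.
$$

The estimates of Diao et al. for the alcoholism marker give $\delta\approx0.74$, for which $8/\delta^2$ exceeds 14. This is only a rough guide, because it uses a weak-effect approximation and ignores their adjustment for gender. We have not reanalyzed the data.

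## 5. Discussion

With covariates that take at least three values, the long-term hazard ratio can be estimated without specifying when the long term arrives. The estimate is still model-based. Its information comes from the curvature of the log-hazard in $x$, so it depends on the harmonic-mean form, which (1) also assumes. Comparing the fits of (1) and (2) indicates how much of a reported long-term effect is owed to the choice $w=F$.

Our results are asymptotic, and finite-sample performance remains to be studied. Theorems 2 and 3 cover one time-invariant covariate. When $q>2d$, the bin width in Theorem 3 depends on $q$, and we have not addressed adaptation.

## APPENDIX

Positive constants $c$ and $K$ may change from line to line. They do not depend on $n$ and, in A.3 and A.4, are uniform over the class considered. By (C1) and (C2), $H$ and $P\{R(t)=1|\overline X\}$ lie in $[c,K]$. With all processes evaluated at $t_l$, define

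$$
\Psi_l(\theta,\theta';u,v)=E\Big[\varphi_l(X_0,\ldots,X_d;\theta)H(X_0,u;\theta')H(X_1,v;\theta')\prod_{j=0}^dR_j\Big].
$$

Suppose that the kernels and their $\theta$-derivatives of each order are bounded uniformly in $l$ and $n$. The following properties are proved in A.5.

(P1) For all $s$, $E\sup_\theta|U_n-EU_n|^2\le K\{n^{-1}+(n^2h)^{-1}\}$, and likewise for $\partial U_n/\partial\theta$. At fixed $\theta$, $U_n$ differs from its Hájek projection by $O_P\{(n^2h)^{-1/2}\}$.

(P2) Uniformly in $(\theta,s)$, and also after differentiation in $\theta$,

$$
EU_n(\theta,s)=\frac1h\sum_{t_l<s}\int_{I_l}\!\int_{I_l}\lambda_0(t)\lambda_0(t')\Psi_l\{\theta,\theta_0;w_0(t),w_0(t')\}\,dt\,dt'+O(h).
$$

(P3) If $w$ satisfies the first two inequalities in (8), and the functions $g_1,g_2$ take values in $[c,K]$, then for some $c'>0$ and all real $a_1,a_2$,

$$
\Big\|\int_0^{\,\cdot}\{a_1(1-w)g_1+a_2wg_2\}\,dt\Big\|\ge c'(|a_1|+|a_2|).
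$$

Let $o_l$ be the oscillation of $w_0$ on $I_l$. If $w_0$ has bounded $q$-variation, Hölder's inequality and $o_l\le1$ give

$$
h\sum_lo_l^{\,j}\le Kh^{\min(1,\,j/q)},\qquad j\ge1.\tag{9}
$$

**A.1. Proof of Lemma 1.** Suppose that $(\theta,\lambda,w)$ generates the true distribution. Then the two hazards agree on $\mathcal X$ for almost every $t$. Regard $A=e^{-\beta^Tx}$, $B=e^{-\gamma^Tx}$ and their true versions $A_0,B_0$ as functions on $\mathcal X$. The reciprocal hazards at two times with different values of $w_0$ span the two-dimensional space $\mathrm{span}(A_0,B_0)$. This space therefore equals $\mathrm{span}(A,B)$.

Write $A=a_1A_0+a_2B_0$. By Rolle's theorem, three exponentials with distinct rates are linearly independent on any three points of a line. On the collinear points in (C4), the rate of $A$ must thus equal that of $A_0$ or $B_0$, which forces $a_1a_2=0$. Since $\mathcal X$ lies in no hyperplane, $\beta\in\{\beta_0,\gamma_0\}$. The same holds for $\gamma$, and $\beta\ne\gamma$.

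If $\theta=(\gamma_0,\beta_0)$, comparing coefficients gives $w=1-w_0$ almost everywhere, which is impossible for a nondecreasing $w$ by (C3). Hence $\theta=\theta_0$, and comparing coefficients gives $\lambda=\lambda_0$ and $w=w_0$.

For $X\in\{0,1\}$, take $\lambda=\lambda_0$ and $w=w_0(e^{-\delta_0}-1)/(e^{-a\delta_0}-1)$. ∎

**A.2. Proof of Theorem 1.**

*Step 1: the information.* Suppose that $a=(a_1,a_2)$ satisfies $a^T\mathcal Ia=0$. Then, on $\mathcal X$ and for almost every $t$,

$$
\{1-w_0(t)\}A_0\,a_1^Tx+w_0(t)B_0\,a_2^Tx\in\mathrm{span}(A_0,B_0).
$$

Using two values of $w_0$ shows that $A_0a_1^Tx$ and $B_0a_2^Tx$ each lie in this span. Thus $a_1^Tx=b_1+b_2e^{-\delta_0^Tx}$ on $\mathcal X$. Strict convexity along the three collinear points gives $b_2=0$, and then $a_1=0$. Similarly $a_2=0$.

The score for $\theta$ is $\int Z\,dM$, and the nuisance scores have the form $\int\{a(t)+b(t)\zeta\}\,dM$. Perturbing $\lambda$ gives every bounded function $a$. For smooth $g$ with compact support in $(0,1)$, the function $w_0+\epsilon g(w_0)$ is a nondecreasing clock for small $|\epsilon|$, and gives $b=-g(w_0)$. When $w_0$ is strictly increasing, these functions are dense in $L_2[0,1]$. By the martingale isometry, the efficient score is then $\int Z^*dM$, with variance $\mathcal I$. Efficiency therefore follows from the stated linear expansion (van der Vaart, 1998, Lemmas 25.23 and 25.25).

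*Step 2: the preliminary estimator.* The log-likelihood of one subject is bounded and Lipschitz, in the maximum norm, in the $O(\log n_1)$ parameters being fitted. Hoeffding's inequality on a grid shows that its sample average is uniformly within $o_P(1)$ of its mean. The interval averages of $\lambda_0$ and $w_0$ are admissible and converge in $L_1$. Hence the Kullback–Leibler divergence of the fitted model tends to zero in probability. Since all hazards lie in $[c,K]$,

$$
\int_0^1E\big[\widetilde\lambda H\{X(t),\widetilde w;\widetilde\theta\}-\lambda_0H\{X(t),w_0;\theta_0\}\big]^2dt\to_P0,
$$

where the expectation is over a new subject.

Consider any sequence of parameter values along which this integral tends to zero. By compactness and Helly's theorem, $\widetilde\theta$ and $\widetilde w$ converge along a subsequence, and then $\widetilde\lambda$ converges in $L_2$. By Lemma 1, the limit is the true value. Thus $\widetilde\theta$ is consistent, and $\widetilde\lambda$ and $\widetilde w$ are consistent in $L_2$.

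The sample averages in $\widetilde\Omega$ converge uniformly in $(t,u,\theta)$, since their summands have uniformly bounded variation in $t$ and are Lipschitz in $(u,\theta)$. Also, $\zeta$ is a monotone function of $\delta^Tx$ with derivative bounded away from zero. By (C4), $v(t)$ and the weighted Gram determinant of $(1,\zeta)$ are therefore bounded below, uniformly in $t$, $u$ and $\theta$ near $\theta_0$.

It follows that $|\widetilde\Omega|\le K$ with probability tending to one, and that $\int\sup|\widetilde\Omega-\Omega|^2dt\to_P0$, the supremum being over the bounded range of the covariates. We now condition on the preliminary sample.

*Step 3: the estimating function.* The function $\widetilde\Omega$ is alternating in $(x_0,x_1,x_2)$, so (3) gives $\Psi_l(\theta,\theta;u,u)=0$. By (P2) and (9) with $q=1$,

$$
EU_n(\theta_0,1)=O(h)=o(n^{-1/2}).
$$

Next, $E(RHZ^*)=E(RHZ^*\zeta)=0$. Linearity of the determinant in its rows gives

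$$
E\{\Omega(x,X_1,X_2,t)R_1R_2\}=0,\qquad E\{\Omega(x,X_1,X_2,t)\zeta(X_1)R_1R_2\}=\frac{H(x)Z^*(x)}{2\lambda_0(t)}.\tag{10}
$$

Bin averaging is a contraction on $L_2$ that converges to the identity, and the paths of $X$ and $R$ are continuous at almost every $t$. By bounded convergence, (3) and (10), the conditional means of $\psi$ at $\theta_0$ given subject 0, 1 or 2 converge in $L_2$ to

$$
\tfrac12\int Z^*dN,\qquad\tfrac12\int Z^*dN,\qquad-\int Z^*RH\lambda_0\,dt,
$$

respectively. Since $nh\to\infty$ and $n_1/n\to0$, (P1) gives

$$
U_n(\theta_0,1)=n^{-1}\sum_i\int Z_i^*dM_i+o_P(n^{-1/2}).
$$

By (P1) and (P2), $U_n(\theta,1)$ and its derivative converge uniformly to $\Phi(\theta,\theta_0)$ and its derivative, where

$$
\Phi(\theta,\theta')=\int\lambda_0^2\,E\{\Omega D(X_0,X_1;\theta)H(X_0,w_0;\theta')H(X_1,w_0;\theta')R_0R_1R_2\}\,dt.
$$

We have $\Phi(\theta,\theta)=0$. At $(\theta_0,\theta_0)$, (3) and (10) therefore give

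$$
\partial_\theta\Phi=-\partial_{\theta'}\Phi=-\int E(RHZ^*Z^T)\lambda_0\,dt=-\mathcal I.
$$

By the inverse function theorem, with probability tending to one, $U_n(\cdot,1)$ has exactly one root in a fixed small ball around $\theta_0$. This root is consistent, so it is the one nearest to $\widetilde\theta$. A Taylor expansion completes the proof. ∎

**A.3. Proof of Theorem 2.** Write $[g]=\sum_jg(x_j)/\omega_j$ for the divided difference of order $d$ of $g$ with respect to $y$. Identities involving it extend to tied values by continuity. Put

$$
\epsilon=n^{-1/2},\qquad P_\theta(b)=(b-\beta)(b-\gamma),\qquad Q=|P_\theta(\beta_0)|+|P_\theta(\gamma_0)|.
$$

*Step 1: a global bound on the mean.* For $d=2$, kernel (6) equals $-V^2e^{-\beta(x_0+x_1)}/\omega_2$. Let $f=e^{-\beta x}H(x,u;\theta_0)$. Symmetrizing over the three subjects gives

$$
\Psi_l(\theta,\theta_0;u,u)=-\tfrac13E\Big\{V^2\,[1/f]\prod_{j=0}^2R_jf(X_j)\Big\},
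$$

where $1/f=(1-u)e^{(\beta-\beta_0)x}+ue^{(\beta-\gamma_0)x}$. Since $dy/dx=-e^{-\delta x}$,

$$
\frac{d^2}{dy^2}e^{(\beta-b)x}=P_\theta(b)\,e^{(\gamma+\delta-b)x}.
$$

A second divided difference is half an average of the second derivative. Also $EV^2\ge c$, because $k\ge3$. Hence

$$
\Psi_l(\theta,\theta_0;u,u)=-(1-u)g_1P_\theta(\beta_0)-ug_2P_\theta(\gamma_0),\qquad g_1,g_2\in[c,K].
$$

The function $\Psi_l$ is smooth and symmetric in $(u,v)$, so its value at $(u,v)$ differs by $O\{(u-v)^2\}$ from the mean of its values at $(u,u)$ and $(v,v)$. By (P1)–(P3) and (9), there is a variable $W_n=O_P(1)$ such that

$$
\|U_n(\theta,\cdot)\|\ge cQ-\epsilon W_n\ \text{ for all }\theta\in\mathcal B,\qquad\|U_n(\theta_0,\cdot)\|\le\epsilon W_n.
$$

*Step 2: the unordered pair.* With $m=(\beta+\gamma)/2$,

$$
P_\theta(\gamma_0)-P_\theta(\beta_0)=2\delta_0(m_0-m),\qquad P_\theta(\gamma_0)+P_\theta(\beta_0)=2(m-m_0)^2+\frac{\delta_0^2-\delta^2}2.\tag{11}
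$$

In particular, $\delta_0^2-\delta^2\le2Q$. At the minimizer of (7),

$$
\frac{cQ}\epsilon\le2W_n+\log\frac{\epsilon+\delta_0^2}{\epsilon+\delta^2}\le2W_n+\log\Big(1+\frac{2Q}\epsilon\Big).\tag{12}
$$

Thus $Q=O_P(\epsilon)$. The first inequality also gives $\delta^2=O_P(\epsilon+\delta_0^2)$.

If $\delta_0^2\le\epsilon$, then (11) shows that $\delta$ and $m-m_0$ are $O_P(\epsilon^{1/2})$. This proves the bound under either ordering. If $\delta_0^2>\epsilon$, the first identity in (11) gives $m-m_0=O_P(\epsilon/|\delta_0|)$. The second then gives $\delta^2-\delta_0^2=O_P(\epsilon)$, so $|\delta|-|\delta_0|=O_P(\epsilon/|\delta_0|)$.

*Step 3: the ordering.* Fix a large $K_1$. If $\epsilon<\delta_0^2\le K_1\epsilon$, a wrong ordering adds at most $|\delta_0|\le K_1\epsilon/|\delta_0|$ to the error in each coordinate. If $\delta_0^2>K_1\epsilon$, then $|\bar m-m_0|\le|\delta_0|/4$ with probability that can be made arbitrarily close to one by the choice of $K_1$.

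Let $f_t(x)=e^{-bx}H\{x,w_0(t);\theta_0\}$. Then

$$
EG_n(b)=\frac12\int_0^{n^{-1/8}}\lambda_0\,E\big[R_1R_2(X_1-X_2)\{f_t(X_1)-f_t(X_2)\}\big]\,dt.
$$

By (8), $\partial_x\log f_t=\beta_0-b+O(|\delta_0|t)$. For $|b-m_0|\le|\delta_0|/4$ and large $n$, it follows that $EG_n(b)$ has the sign of $-\delta_0$ and size at least $cn^{-1/8}|\delta_0|\ge cn^{-3/8}$. The kernel of $G_n$ is bounded and smooth in $b$, so the argument for (P1) gives $\sup_{|b|\le b_0}|G_n-EG_n|=O_P(n^{-1/2})$. Hence, on the event $|\bar m-m_0|\le|\delta_0|/4$, the probability of a wrong ordering tends to zero.

*Step 4: the lower bound.* Take $\beta=0$, $\lambda=1$ and $F(t)=1-e^{-t}$. Let $a=\max(\rho_n,n^{-1/4})$ and $r_n=n^{-1/2}/a$, so that $r_n\le a$. Compare $\gamma=a$ with $\gamma=a+r_n$, using the clock $w=aF/\gamma$ in each case. Both distributions belong to $\mathcal P(q,\rho_n)$ for $L\ge6$ and large $n$.

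Each hazard equals $\{1+aF(t)y(x)\}^{-1}$, and $y$ is Lipschitz in $\delta$. The two hazards therefore differ by at most $Kar_n=Kn^{-1/2}$, and the Kullback–Leibler divergence between the samples is bounded. When this divergence is bounded, the larger error probability of any test is bounded away from zero (Tsybakov, 2009, Theorem 2.2). This gives the lower bound. ∎

**A.4. Proof of Theorem 3.**

*Step 1: the higher-order identity.* For a polynomial $\Pi$ of degree at most $d$, division by $1+ay$ gives

$$
\left[\frac{\Pi(y)}{1+ay}\right]=\frac{(-a)^d\,\Pi(-1/a)}{\prod_j(1+ay_j)},\tag{13}
$$

with the case $a=0$ given by continuity. Define the symmetric bilinear form

$$
\langle f,g\rangle=\sum_{i,j}\frac{(y_i-y_j)^df(x_i)g(x_j)}{\omega_i\omega_j}.
$$

Applying (13) once, and then a second time, gives

$$
\Big\langle\frac1{1+ay},g\Big\rangle=\frac{[(1+ay)^dg]}{\prod_j(1+ay_j)},\qquad\Big\langle\frac1{1+ay},\frac1{1+by}\Big\rangle=\frac{(a-b)^d}{\prod_j(1+ay_j)(1+by_j)}.\tag{14}
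$$

The diagonal terms of the form vanish. With $f_u=e^{-\beta x}H(x,u;\theta')$, symmetrization therefore gives

$$
\Psi_l(\theta,\theta';u,v)=\frac1{d(d+1)}E\Big\{V^2\langle f_u,f_v\rangle\prod_jR_j\Big\}.
$$

At $\theta'=\theta$, we have $f_u=1/(1+\delta uy)$. Hence

$$
\Psi_l(\theta,\theta;u,v)=O(|u-v|^d).\tag{15}
$$

*Step 2: the derivative.* Put $z=e^{-\delta x}=1+\delta y$. At $\theta'=\theta$,

$$
\partial_{\theta'}f_u=\frac{x\,(1-u,\ uz)}{(1-u+uz)^2}.
$$

By (14), the derivative of $\langle f_u,f_u\rangle$ is a factor in $[c,K]$ times

$$
\big((1-u)[x\Pi_1],\ u[x\Pi_2]\big),\qquad\Pi_1(z)=(1-u+uz)^{d-2},\quad\Pi_2(z)=z\Pi_1(z).
$$

Now $x=-\delta^{-1}\log z$ and $\log z=\int_0^\infty\{(1+s)^{-1}-(z+s)^{-1}\}\,ds$. Since $\Pi_i$ has degree less than $d$ and $d$ is even,

$$
[x\Pi_i]=\delta^{d-1}\int_0^\infty\frac{\Pi_i(-s)}{\prod_j(z_j+s)}\,ds.
$$

The integral is positive for $i=1$ and negative for $i=2$, again because $d$ is even. By compactness, its absolute value lies in $[c,K]$. Moreover, $EV^2\ge c$ since $k>d$, and $|\delta_0|\ge\rho$. Differentiating the identity $\Psi_l(\theta,\theta;u,u)=0$ now gives

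$$
\partial_\theta\Psi_l(\theta_0,\theta_0;u,u)=\mathrm{sign}(\delta_0)\big(-(1-u)g_1,\ ug_2\big),\qquad g_1,g_2\in[c,K].\tag{16}
$$

*Step 3: the upper bounds.* For $q>4$, the argument of A.3 holds with $W_n=O_P(n^{1/2-2/q})$, and (12) gives $Q=O_P(n^{-2/q})$. Since $|\delta_0|\ge\rho$, (11) and Step 3 of A.3 show that $\bar\theta_n$ converges at a polynomial rate for every finite $q$. With probability tending to one, the ball defining $\check\theta_n$ thus contains $\theta_0$.

By (15) and Taylor's theorem,

$$
\Psi_l(\theta,\theta_0;u,v)=\partial_\theta\Psi_l(\theta_0,\theta_0;u,u)(\theta-\theta_0)+O\big(|u-v|^d+|u-v||\theta-\theta_0|+|\theta-\theta_0|^2\big).
$$

Let $e_n=h^{\min(1,d/q)}+n^{-1/2}+(n^2h)^{-1/2}$. By (P1)–(P3), (9) and (16), we have $\|U_n(\theta_0,\cdot)\|=O_P(e_n)$ and, uniformly for $|\theta-\theta_0|\le2/\log n$,

$$
\|U_n(\theta,\cdot)\|\ge c|\theta-\theta_0|-O_P(e_n).
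$$

Hence $\check\theta_n-\theta_0=O_P(e_n)$. The stated choices of $h$ give the upper bounds in (a) and (b). The lower bound $n^{-1/2}$ follows from Step 4 of A.3, which applies to every $q$.

*Step 4: the lower bound for $q>2d$.* Let $1/h$ be even and $nh\le1$. We use two priors with $\beta=0$, and with $\lambda=1$ and $w=0$ on $[0,1/2)$. On each later bin, the hazard is a time-constant function $\xi_l(x)\in[c,K]$, drawn independently and identically across bins. The following property is proved in A.6.

(P4) Suppose that the two prior means of $\prod_{j=1}^m\xi(x_j)$ agree for $m=1$ and differ by at most $K^m\epsilon$ for $m\ge2$, for all support points $x_j$. Then the Kullback–Leibler divergence between the two mixture distributions of the sample is $O(\epsilon^2n^2h)$.

Let $h\asymp n^{-2q/(q+2d)}$, $\eta=h^{1/q}$ and $\epsilon=c_1\eta^d$, with $c_1$ small. Regard

$$
H^0(u)=H\{\cdot,u;(0,\rho)\},\qquad H^1(u)=H\{\cdot,u;(0,\rho+\epsilon)\}
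$$

as vectors in $\mathbb R^k$, and put $z=e^{-\rho x}$. For $u_*\in(0,1)$, the Taylor coefficients of $H^0$ at $u_*$ are

$$
f_j=\frac{(1-z)^j}{(1-u_*+u_*z)^{j+1}},\qquad j=0,\ldots,k-1.
$$

They form a basis of $\mathbb R^k$, by the Vandermonde determinant. If $k$ is odd, then $d=k-1$, and we take $u_*=1/2$.

If $k$ is even, then $d=k-2$, and we choose $u_*$ so that $\partial_\gamma H$, evaluated at $u_*$ and $(0,\rho)$, lies in $\mathrm{span}(f_0,\ldots,f_{k-2})$. This span is the kernel of the functional that takes $f$ to the divided difference in $z$, over all $k$ points, of $(1-u_*+u_*z)^{k-1}f$. At $\partial_\gamma H$, the functional equals $-u_*/\rho$ times the divided difference of

$$
(1-u_*+u_*z)^{k-3}\,z\log z.
$$

The $(k-1)$th derivative of this function is $-(k-3)!\,z^{2-k}<0$ at $u_*=0$, and $(k-2)!/z>0$ at $u_*=1$. The divided difference therefore vanishes at some $u_*\in(0,1)$, which we choose.

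Let $\nu_1$ be uniform on the points $u_j=u_*+j\eta$, $j=0,\ldots,k-1$. Let $\mu_j$ be the signed measure representing the divided difference at $u_0,\ldots,u_j$. Its masses are $O(\eta^{-j})$, and $\int H^0d\mu_j=f_j+O(\eta)$. We can therefore write

$$
\int(H^1-H^0)\,d\nu_1=\epsilon\{\partial_\gamma H+O(\eta)\}=\sum_{j=0}^{k-1}a_j\int H^0d\mu_j.
$$

Here $a_j=O(\epsilon)$ for all $j$, and $a_{k-1}=O(\epsilon\eta)$ when $k$ is even. In both cases, the masses of $\sum_ja_j\mu_j$ are $O(\epsilon\eta^{-d})=O(c_1)$. For small $c_1$, the measure $\nu_0=\nu_1+\sum_ja_j\mu_j$ is thus positive. Its total mass is $\kappa=1+O(\epsilon)$, and

$$
\int H^0d\nu_0=\int H^1d\nu_1.
$$

Under the first prior, take $\gamma=\rho$ and, on the later bins, take baseline $\kappa$ and clock values drawn from $\nu_0/\kappa$. Under the second, take $\gamma=\rho+\epsilon$, baseline one and clock values drawn from $\nu_1$. All these clocks satisfy (8) if $L\ge\max(k+1,2/u_*)$.

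The mean hazards agree by construction. For smooth $g$, the quantity $|\int g\,d(\nu_0-\nu_1)|$ is at most $K\epsilon$ times the $C^{k-1}$ norm of $g$. A product of $m$ coordinates of $H^0$ has such a norm at most $K^m$. Together with $H^1-H^0=O(\epsilon)$ and $\kappa-1=O(\epsilon)$, this verifies the hypothesis of (P4).

Since $\epsilon^2n^2h=O(1)$, the testing bound used in A.3 applies to the two mixtures. Their values of $\gamma$ differ by $\epsilon\asymp n^{-2d/(q+2d)}$, which proves (a).

*Step 5: arbitrary clocks.* The substitution $u=\sin^2\phi$ gives, for $z>0$,

$$
\frac2{1+\sqrt z}=\int_0^1\frac1{1-u+uz}\cdot\frac2\pi\sqrt{\frac{1-u}u}\,du.
$$

Take $z=e^{-2\rho x}$ and $\lambda=1$. The left side is the hazard for $\gamma=\rho$ and clock value $1/2$. The right side is the mean hazard for $\gamma=2\rho$ and a $\mathrm{Beta}(1/2,3/2)$ clock value.

Use these on the later bins, and apply (P4) with $\epsilon=1$ and $h\asymp n^{-3}$. The divergence between the mixtures tends to zero. Under the second prior, $\int w\,dt\to_P1/8$, so for $L>8$ this prior is concentrated on $\mathcal P(\infty,\rho)$ with probability tending to one. A uniformly consistent estimator would distinguish the two mixtures, which is impossible. This proves (c). ∎

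**A.5. Proofs of (P1)–(P3).** We have $E\{N(I_l)|\overline X\}\le Kh$ and $\sum_lN(I_l)\le1$. Hence the conditional mean of $\psi$ given any one subject is bounded, and $E\psi^2\le K/h$. In the Hoeffding decomposition of $U_n$, the linear term has variance $O(n^{-1})$ and the remainder has variance $O\{(n^2h)^{-1}\}$. The same holds for each $\theta$-derivative. Sobolev's inequality bounds the supremum over $\mathcal B$ by the $L_2(\mathcal B)$ norms of the derivatives of order at most $p+1$. This proves (P1).

Let $\pi(t)=P(Y\ge t|\overline X)$. Then

$$
E\{N(I_l)|\overline X\}=\int_{I_l}\pi(t)\lambda_0(t)H\{X(t),w_0(t);\theta_0\}\,dt.
$$

Replacing $\pi(t)$ and $X(t)$ by their values at $t_l$ changes this by at most $Kh$ times the sum of their oscillations on $I_l$. These oscillations have a bounded sum over $l$. The second failure in (4) contributes a factor $O(h)$, which cancels $1/h$. The total error is $O(h)$, which proves (P2).

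For (P3), normalize $|a_1|+|a_2|=1$ and call the integral $\Gamma(s)$. We have $|\Gamma(1)|\ge c|a_2|/L-K|a_1|$, which is bounded away from zero when $|a_1|$ is below a small constant $c_2$. Otherwise

$$
|\Gamma(s)|\ge c_2c\,(s-Ls^2/2)-KLs^2/2,
$$

which is bounded away from zero at a small fixed $s$. Since $\Gamma$ is uniformly Lipschitz, its $L_2$ norm is bounded away from zero in both cases. ∎

**A.6. Proof of (P4).** Censored data can be generated from uncensored data on $[0,1]$ by a mechanism common to both priors. It therefore suffices to treat uncensored data.

Condition on the covariates and the history before a bin in $[1/2,1]$. The random hazard on that bin is independent of this information. Under prior $a\in\{0,1\}$, the conditional density that exactly the subjects $i_1,\ldots,i_r$ fail in the bin, at specified times, is

$$
p_a=E_a\Big[\prod_{j=1}^r\xi(X_{i_j})\exp\Big\{-\sum_i\tau_i\xi(X_i)\Big\}\Big],
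$$

where $\tau_i\in[0,h]$ is the time that subject $i$ spends at risk in the bin. As $\sum_i\tau_i\le nh\le1$, we have $p_0\ge K^{-r-1}$.

Expand the exponential. Terms of total degree zero or one in $\xi$ have equal means under the two priors, so

$$
|p_1-p_0|\le\epsilon K^{r+1}(nh)^{(2-r)_+}.
$$

The outcomes with $r$ failures have total reference measure at most $(nh)^r/r!$. The conditional chi-squared divergence is therefore at most

$$
\epsilon^2\sum_{r\ge0}\frac{K^{r+1}(nh)^{r+2(2-r)_+}}{r!}\le K'\epsilon^2(nh)^2.
$$

This also bounds the conditional Kullback–Leibler divergence. Summing over at most $1/h$ bins by the chain rule gives $O(\epsilon^2n^2h)$. ∎

## References

Bonhomme, S. (2012), "Functional differencing," *Econometrica*, 80, 1337–1385.

Cox, D. R. (1972), "Regression models and life-tables (with discussion)," *Journal of the Royal Statistical Society, Series B*, 34, 187–220.

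Davezies, L., D'Haultfœuille, X., and Mugnier, M. (2023), "Fixed-effects binary choice models with three or more periods," *Quantitative Economics*, 14; arXiv:2009.08108.

Demarqui, F. N. and Mayrink, V. D. (2021), "Yang and Prentice model with piecewise exponential baseline distribution for modeling lifetime data with crossing survival curves," *Brazilian Journal of Probability and Statistics*, 35, 172–186.

Diao, G., Zeng, D., and Yang, S. (2013), "Efficient semiparametric estimation of short-term and long-term hazard ratios with right-censored data," *Biometrics*, 69, 840–849; arXiv:1206.0980.

Flandre, P. and O'Quigley, J. (2020), "Note on the role of the placebo group in the short-term and long-term hazard ratio model," *Statistics in Medicine*, 39, 2685–2688.

Johnson, E. G. (2004), "Identification in discrete choice models with fixed effects," working paper, Bureau of Labor Statistics.

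Perperoglou, A., le Cessie, S., and van Houwelingen, H. C. (2006), "Reduced-rank hazard regression for modelling non-proportional hazards," *Statistics in Medicine*, 25, 2831–2845.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020), "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, 48, 3589–3618.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646–664.

Yang, S. and Prentice, R. (2005), "Semiparametric analysis of short-term and long-term hazard ratios with two-sample survival data," *Biometrika*, 92, 1–17.

Yang, S. and Prentice, R. L. (2015), "Assessing potentially time-dependent treatment effect from clinical trials and observational studies for survival data, with applications to the Women's Health Initiative combined hormone therapy trial," *Statistics in Medicine*, 34, 1801–1817.

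Yang, S. and Zhao, Y. (2012), "Checking the short-term and long-term hazard ratio model for survival data," *Scandinavian Journal of Statistics*, 39, 554–567.
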